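# A Short Hardness Proof for Linear Ordering with Cumulative Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the classical Linear Ordering Problem, a fixed cost is charged whenever one item precedes another. In the version with cumulative costs, due to Bertacco, Brunetta and Fischetti, the charge is multiplied by the value that the later item has already accumulated. Those authors proved this version $\mathcal{NP}$-hard, with or without an upper bound on the values, using exponentially large costs and an inductive estimate of their propagation.

We give a proof that needs neither. On Karp's digraph for reducing Vertex Cover to Feedback Arc Set, the minimum cumulative cost is exactly the number of nodes plus the size of a minimum vertex cover. Both problems are therefore $\mathcal{NP}$-hard in the strong sense, even when all node weights are 1, all arc costs are 0 or 1, and the upper bound, if present, is 2.

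**Key words:** Linear ordering, cumulative costs, vertex cover, strong $\mathcal{NP}$-hardness.

## 1 Introduction

An ordering problem asks for the cheapest way to arrange $n$ items, which can be viewed as the nodes of a complete loopless digraph. Charging only for consecutive pairs gives the min-cost Hamiltonian path problem. Charging for all pairs, according to their relative order, gives the *Linear Ordering Problem* (LOP) [5]. Bertacco, Brunetta and Fischetti [1] introduced a third model, in which each item inherits cost from the items placed after it.

**Definition 1.1 (LOP-CC).** *An instance of the* Linear Ordering Problem with Cumulative Costs *consists of a complete digraph $G=(V,A)$ on $n$ nodes, node weights $p_v\ge 0$ and arc costs $c_{uv}\ge 0$. Each permutation $\mathcal K=\langle k_1,\dots,k_n\rangle$ of $V$ determines node values by*

$$\alpha_{k_i}=p_{k_i}+\sum_{j=i+1}^{n}c_{k_ik_j}\,\alpha_{k_j},\qquad i=n,n-1,\dots,1. \tag{1}$$

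*The task is to find a permutation minimizing $\pi(\mathcal K)=\sum_{v\in V}\alpha_v$.*

**Definition 1.2 (BLOP-CC).** *In the* bounded *version, the input also contains a number $U\ge0$, and a permutation is feasible only if $\alpha_v\le U$ for every $v\in V$.*

The main theorem of [1] and its corollary state that these two problems are $\mathcal{NP}$-hard. Later work has concentrated on algorithms, including branch-and-bound [7], tabu search [2] and other metaheuristics [3]. We know of no hardness proof other than the original one.

Here we prove both statements by a direct count. The digraph we use, with its directed 4-cycle for each edge, is the one with which Karp [6] reduced Vertex Cover to Feedback Arc Set. Our contribution is the observation that a vertex cover gives an ordering of this digraph in which the arcs paid for share no node. Costs then have no chance to compound.

Section 2 recalls the origin of the problem and the earlier proof. Section 3 contains the whole of the new proof. Section 4 is an independent supplement on feasibility and approximation, and Section 5 concludes.

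Given a permutation, we call an arc $(u,v)$ *forward* if $u$ precedes $v$. Only forward arcs contribute to (1). An arc of cost 1 is called a *unit arc*.

## 2 Motivation

The model comes from successive interference cancellation in mobile networks [1]. A base station decodes its users one at a time, and each user must transmit strongly enough to overcome both noise and the users not yet decoded. The value $\alpha_v$ is the power needed by user $v$, and $U$ is the power limit.

The obstacle in a hardness proof is that (1) multiplies costs along every path of forward arcs. The proof in [1] starts from Directed Hamiltonian Path and makes one such path dominate all the others. Arcs of the input digraph get cost $M$, and the remaining arcs get cost $2M$. An induction shows that a permutation following a Hamiltonian path of the input costs at most $M^{n-1}+4^nM^{n-2}$, while any other costs at least $2M^{n-1}$. The choice $M=4^n+1$ separates the two cases, and the bounded version uses a value of $U$ with $\Theta(n^2)$ bits.

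Since these numbers are exponential, that reduction does not settle the case of small integer data. We go the opposite way and use instances where some optimal permutation has no path of two forward arcs of positive cost. Its node values can be read off directly.

## 3 Complexity of the LOP-CC

The only outside fact needed in this section is that the following problem is $\mathcal{NP}$-complete [6].

**Definition 3.1 (Vertex Cover).** *Given a simple undirected graph $H=(W,E)$ and an integer $s$, decide whether $\tau(H)\le s$. Here $\tau(H)$ is the minimum size of a* vertex cover, *that is, of a subset of $W$ meeting every edge.*

From $H$ we build, in polynomial time, an instance with two nodes $a_w,b_w$ for each $w\in W$, so that $n=2|W|$. Every node has weight 1. The unit arcs are

$$(a_w,b_w)\ \text{ for } w\in W,\qquad\quad (b_u,a_w)\text{ and }(b_w,a_u)\ \text{ for }\{u,w\}\in E. \tag{2}$$

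All other arcs have cost 0.

In outline, every node pays 1, and every edge of $H$ forces an extra payment at one of its two ends. One extra unit for each vertex of a cover turns out to be enough.

**Theorem 3.1.** *LOP-CC is strongly $\mathcal{NP}$-hard, even when all node weights are 1 and all arc costs are 0 or 1.*

*Proof.* It suffices to show that the instance above satisfies

$$\min_{\mathcal K}\pi(\mathcal K)=n+\tau(H). \tag{3}$$

*From a cover to a permutation.* Given a vertex cover $C$, list the nodes in four blocks, with any order inside each block:

$$\{a_w: w\in C\},\quad \{b_w: w\notin C\},\quad \{a_w: w\notin C\},\quad \{b_w: w\in C\}. \tag{4}$$

No unit arc $(b_u,a_w)$ is forward, since this would put both ends of the edge $\{u,w\}$ outside $C$. The forward unit arcs are thus exactly the arcs $(a_w,b_w)$ with $w\in C$. By (1), the nodes in the last three blocks have value 1, and those in the first block have value 2. The total cost is $n+|C|$.

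*From a permutation to a cover.* Take any permutation $\mathcal K$. By (1), all node values are at least 1. Let

$$C=\{w\in W:\ \alpha_{a_w}\ge2\ \text{ or }\ \alpha_{b_w}\ge2\},$$

so that $\pi(\mathcal K)\ge n+|C|$. Each edge $\{u,w\}$ gives a cycle of unit arcs

$$a_u\to b_u\to a_w\to b_w\to a_u.$$

Whichever of these four nodes comes first in $\mathcal K$ precedes its successor on the cycle, so its value is at least $1+1=2$. Hence $u\in C$ or $w\in C$. Thus $C$ is a vertex cover, and $\pi(\mathcal K)\ge n+\tau(H)$. □

**Corollary 3.1.1.** *BLOP-CC is strongly $\mathcal{NP}$-hard, even when all node weights are 1, all arc costs are 0 or 1, and $U=2$.*

*Proof.* For a minimum cover $C$, permutation (4) is optimal and has all values at most 2. Imposing $U=2$ therefore leaves the optimum (3) unchanged. □

## 4 Feasibility and approximation

The large costs in [1] have a useful side effect: they create a multiplicative gap between yes- and no-instances. We note that polynomially bounded costs suffice for this too. The argument combines the use of powers of a large cost, as in [1], with the idea behind the Gallai–Hasse–Roy–Vitaver theorem (see [4, 8]), which relates colourings to longest paths in orientations. The only outside fact needed is that deciding whether a graph is 3-colourable is $\mathcal{NP}$-complete [9].

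**Proposition 4.1.** *Fix an integer $t\ge0$. The following tasks are $\mathcal{NP}$-hard, even with unit node weights and symmetric arc costs in $\{0,M\}$, where $M=n^{t+4}$:*

1. *deciding whether a BLOP-CC instance with $U=n^2M^2$ is feasible;*
2. *approximating LOP-CC within a factor $n^t$.*

*Proof.* Take as nodes the $n\ge2$ vertices of a simple graph $H$, each with weight 1. Put $c_{uv}=M$ if $u$ and $v$ are adjacent, and $c_{uv}=0$ otherwise.

If $H$ is 3-colourable, list its three colour classes one after another. By (1), the values are 1 in the last class, at most $1+(n-1)M\le nM$ in the middle class, and at most $1+(n-1)M\cdot nM\le n^2M^2$ in the first. This permutation is feasible and costs at most $n^3M^2$.

Conversely, suppose that a permutation has all values below $M^3$. If $u$ precedes a neighbour $v$, then $\alpha_u>M\alpha_v$. Hence $v\mapsto\lfloor\log_M\alpha_v\rfloor\in\{0,1,2\}$ is a proper colouring.

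So if $H$ is not 3-colourable, every permutation has a node value, and hence a total cost, of at least $M^3$. Both claims follow, because $M^3>n^t\cdot n^3M^2\ge U$. □

## 5 Conclusions

The hardness of both LOP-CC and BLOP-CC follows from identity (3), whose proof uses one explicit ordering and one 4-cycle per edge. No induction, growth estimate or analysis of encoding length is needed. The conclusion is also stronger than the one in [1], as it holds for unit weights, 0/1 costs and $U=2$.

For such weights and costs, the constant 2 cannot be lowered unless $\mathcal P=\mathcal{NP}$. If $U<1$, no permutation is feasible. If $1\le U<2$, the feasible permutations are those with no forward unit arc. They all cost $n$, and topological sorting finds one whenever one exists.
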